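# Learning Decision-Dependent Games from Heavy-Tailed Feedback at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the costs of a decision-dependent game can be learned by fitting the distributional map with a strongly convex risk. Wood, Zamzam and Dall'Anese bound the statistical error by a multiple of $\sqrt{\log(m)(\ell+\log(1/\delta))/m}$, for $m$ samples and $\ell$ parameters. They assume smooth losses, a compact parameter set and sub-exponential gradients. We obtain the rate $(\tau+\sigma\sqrt{\log(1/\delta)})/\sqrt m$, where $\tau^2$ and $\sigma^2$ bound the trace and the operator norm of the gradient covariance, up to an initialization term that is exponentially small in $m$. The bound needs only two moments and involves no dimension, smoothness constant or factor $\log m$. It extends to adversarially corrupted feedback and is minimax optimal. For a smooth expected risk and uncorrupted feedback, we attain the same rate in polynomial time, even with nonconvex losses.

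## I. INTRODUCTION

In many stochastic games, the data react to the decisions of the players. The demand at an electric vehicle (EV) charging station, for example, depends on the prices posted by every provider. Such feedback is modeled by a *distributional map* $x\mapsto D_i(x)$ [2], [3]. The Nash equilibrium problem for $n$ players is then to find $x^*$ with

$$x_i^*\in\arg\min_{x_i\in\mathcal X_i}F_i(x_i,x_{-i}^*),\qquad F_i(x):=\mathbb E_{z_i\sim D_i(x)}f_i(x,z_i),\qquad i\in[n].$$

The maps $D_i$ are rarely known. Wood, Zamzam and Dall'Anese [1] fit a model $D_{\beta_i}$, with $\beta_i\in\mathbb R^{\ell_i}$, by empirical risk minimization (ERM) on $m$ observed responses. They then solve the game with the fitted costs $F_{\hat\beta_i}$. Their main result [1, Theorem 5] states that, if $m/\log m\ge 2(\ell_i+\log(1/\delta))$, then with probability at least $1-\delta$,

$$|F_{\hat\beta_i}(x)-F_i(x)|\le L_{z_i}\eta_i+L_{z_i}\varepsilon_iC_i'\sqrt{\frac{\log(m)(\ell_i+\log(1/\delta))}{m}}\quad\text{for all }x.\tag{1}$$

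Here $\eta_i$ measures misspecification, and $L_{z_i}$ and $\varepsilon_i$ are Lipschitz constants. The constant $C_i'$ depends on the strong convexity of the risk, the smoothness of the loss, the radius of the parameter set and the sub-exponential modulus of the gradients.

The bound (1) does not cover demand with polynomial tails, models with more parameters than samples, or records altered by a competitor. We prove a sharper bound that covers all three. In terms of sample size, learning the distributional map turns out to be no harder than estimating the mean of a random vector.

### A. RELATED WORK

*Decision-dependent data.* Lin and Zrnic [4] proved a single-player bound with the rate in (1), also for sub-exponential gradients. Zhang, Hou and Zhang [5] have since established central limit theorems and asymptotic efficiency for plug-in equilibria with several players. Our guarantees are non-asymptotic.

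*Heavy-tailed estimation.* Write $t=\log(1/\delta)$. Dimension-free bounds are available for ERM with smooth losses [6]. Under two moments, however, ERM cannot have sub-Gaussian deviations, even for a scalar mean [7]. For the mean of a random vector, Lugosi and Mendelson [8] attained the optimal rate $(\tau+\sigma\sqrt t)/\sqrt m$. Hopkins [9] did so in polynomial time, and [10] allows adversarial corruption.

For a general $\mu$-strongly convex, $L$-smooth risk, the closest results that we know are listed below, with lower-order terms omitted.

| Method | Order of $\mu\sqrt m\times$ parameter error |
|---|---|
| Median of ERM solutions [11] | $\tau\sqrt t$ |
| Robust gradient descent on fresh batches [12], using [9] | $\tau+\sigma\sqrt t$, times a factor growing with $L/\mu$ |
| Clipped stochastic gradients [13] | $\tau+\sqrt{\tau\sigma(t+\log\log m)}$ |
| This paper | $\tau+\sigma\sqrt t$ |

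For isotropic noise and $t=\ell$, we improve on [13] by a factor $\ell^{1/4}$. The method of [13] runs on a stream with little memory, which ours do not. Clipping has also been analyzed for nonsmooth objectives, with bounds that involve their Lipschitz constant [13], [14]. Bartl and Mendelson [15] obtain Gaussian rates governed by the Hessian and the noise at the minimizer. Their rates can be finer than ours, but require conditions on the Hessians and more samples than parameters. Gao et al. [16] treat corrupted convex optimization with a dimension-dependent statistical term. To our knowledge, the last row of the table is new for general strongly convex risks.

*Techniques.* We build on stochastic proximal steps [17], Moreau envelopes as a measure of progress [18], minmax median-of-means selection [19] and restarts [20]. Enumerating update patterns is familiar from agnostic online learning [21], and searching for a consistent subset from robust estimation [22]. Our polynomial-time method reuses a holdout through a short sequence of bits, as in [23], and controls a running sum in the manner of Blackwell [24].

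### B. CONTRIBUTIONS

(i) We replace (1) by a dimension-free bound that needs no Lipschitz gradient, no compactness and only two moments, and that tolerates corrupted samples (Theorem 4).

(ii) We show that this bound is minimax optimal up to an absolute constant (Theorem 5).

(iii) We derive guarantees for the learned equilibrium (Corollary 6).

(iv) We attain the uncorrupted rate in polynomial time when the expected risk is smooth. The condition number enters only the minimum sample size (Theorem 8).

### C. ORGANIZATION

Section II fixes notation. Section III presents the estimator and the main result. Section IV gives the polynomial-time method, and Section V treats EV charging. All proofs are in the Appendix.

## II. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Hilbert norm for vectors and the operator norm for operators. The letter $C$ denotes a positive absolute constant that may change between occurrences. Throughout, $\delta\in(0,1/2)$ and $t=\log(1/\delta)$. Ties are broken in a fixed order.

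### A. Probability measures

The Wasserstein-1 distance $W_1(P,Q)$ is the supremum of $\mathbb E_Ph-\mathbb E_Qh$ over 1-Lipschitz functions $h$. We use two facts.

**(F1)** Suppose that $K$ events are adapted to a filtration and that each has conditional probability at most $p$ given the past. Then at least $k$ of them occur with probability at most $2^Kp^k$. This is a union bound over sets of $k$ indices.

**(F2)** (Hopkins [9].) There are an absolute constant $C_0$ and a polynomial-time algorithm with the following property. Given $u\ge1$ and $N\ge C_0u$ independent copies of a finite-dimensional random vector with covariance $\Sigma$, it estimates the mean to within $C_0(\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|u})/\sqrt N$ with probability at least $1-e^{-u}$.

Only Section IV uses (F2).

### B. Games

The sets $\mathcal X_i$ are convex and compact, and $\mathcal X=\prod_i\mathcal X_i$. A game with differentiable costs has gradient map $G=(\nabla_1F_1,\dots,\nabla_nF_n)$. Each equilibrium $x^*$ satisfies $\langle G(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. The map is $\alpha$-strongly monotone if $\langle G(x)-G(y),x-y\rangle\ge\alpha\|x-y\|^2$ on $\mathcal X$.

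## III. Learning-based Games with Heavy-Tailed Feedback

We keep the three phases of [1] and change the estimator used in the second.

*Sampling.* Player $i$ collects $m$ independent copies of $w=(x,z_i)$, where $x\sim D_x$ and $z_i\sim D_i(x)$. An adversary who sees the whole sample may then replace up to $m_0$ pairs. The setting of [1] is $m_0=0$.

*Learning.* The player chooses a class $\{D_{\beta_i}:\beta_i\in\mathcal B_i\}$ and a loss $R_i(w,\beta_i)$. The expected risk is $R_i(\beta_i)=\mathbb ER_i(w,\beta_i)$, and its minimizer over $\mathcal B_i$ is $\beta_i^*$. The player computes an estimate $\tilde\beta_i\in\mathcal B_i$.

*Optimization.* The players solve the game with costs $F_{\tilde\beta_i}$, where $F_{\beta_i}(x)=\mathbb E_{z_i\sim D_{\beta_i}(x)}f_i(x,z_i)$.

### A. Parameter Estimation for Weakly Regular Problems

We drop the player index in this subsection.

**Definition 1.** (Weak Regularity) A map learning problem is *weakly regular*, with constants $\mu>0$ and $\tau\ge\sigma>0$, if the following hold.

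(a) **Domain:** $\mathcal B$ is a nonempty closed convex subset of a separable Hilbert space. The losses and the expected risk are continuously differentiable, and $\nabla R(\beta)=\mathbb E\nabla R(w,\beta)$.

(b) **Curvature:** The expected risk is $\mu$-strongly convex on $\mathcal B$.

(c) **Two moments:** For each $\beta\in\mathcal B$, the covariance $\Sigma(\beta)$ of $\nabla R(w,\beta)$ satisfies $\operatorname{tr}\Sigma(\beta)\le\tau^2$ and $\|\Sigma(\beta)\|\le\sigma^2$.

The problem has *convex losses* if every $R(w,\cdot)$ is convex on $\mathcal B$. Equivalently, the empirical risk of every dataset is convex. □

The regular problems of [1, Definition 1] are weakly regular with convex losses. Indeed, their tail bound $\mathbb P(|\langle u,\nabla R(w,\beta)\rangle|\ge s)\le2e^{-s/\theta}$ for unit vectors $u$ gives (c) with

$$\sigma=2\theta,\qquad \tau=2\theta\sqrt\ell.\tag{2}$$

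For a batch $I$ of samples, let $\hat R_I$ be its average loss. For $c\in\mathcal B$ and $\gamma>0$, define

$$M_{I,\gamma}(c)=\min_{u\in\mathcal B}\Big\{\hat R_I(u)+\frac{\|u-c\|^2}{2\gamma}\Big\},$$

and let $P_{I,\gamma}(c)$ be the minimizer. Define $M_\gamma$ and $P_\gamma$ in the same way from the expected risk. The excess values are

$$e_\gamma(c)=M_\gamma(c)-R(\beta^*),\qquad e_{I,\gamma}(c)=M_{I,\gamma}(c)-\hat R_I(\beta^*).$$

**Lemma 1.** (One-batch Bounds) Let the problem be weakly regular with convex losses. Fix $c\in\mathcal B$ and $\gamma>0$, and let $I$ consist of $q$ independent samples. Put $a=64^2\sigma^2/(\mu^2q)$ and $b=64^2\tau^2/(\mu^2q)$.

(i) $\|P_{I,\gamma}(c)-\beta^*\|\le\|c-\beta^*\|/(1+\gamma\mu)+\gamma\|\xi\|$ for a random vector $\xi$ with $\mathbb E\|\xi\|^2\le\tau^2/q$.

(ii) $\|P_{I,\gamma}(c)-\beta^*\|^2\le\|c-\beta^*\|^2-2\gamma e_{I,\gamma}(c)$.

(iii) If $\gamma\mu\le1$, then $e_\gamma(c)\ge\mu\|c-\beta^*\|^2/4$.

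(iv) With probability at least $1-2^{-11}$,

$$|e_{I,\gamma}(c)-e_\gamma(c)|\le\tfrac12e_\gamma(c)+\mu\big(a+\tfrac12\gamma\mu b\big).\tag{3}$$

In (3), the trace term $b$ is multiplied by the step size. Take $k\approx t$ batches of size $m/k$ and $\gamma=1/(\mu k)$. The additive error is then of order $(\sigma^2k+\tau^2)/(\mu m)$, which is the scale we want. A learner who could recognize and skip the batches violating (3) would therefore reach the optimal rate.

Recognizing those batches requires $\beta^*$. However, there are only $e^{O(k)}$ patterns of skipped batches. We can try them all, because choosing among $e^{O(k)}$ candidates costs no more statistical accuracy than the confidence level already does.

**Algorithm 1: Enumerate and Validate**

*Input:* the sample, $\delta$, $\mu$ and an initial guess $\beta^\circ\in\mathcal B$.

1. Set $k=\lceil t\rceil$, $q=2\lfloor m/(16k)\rfloor$ and $\bar\gamma=1/(\mu k)$. Form $4k$ training blocks and $4k$ validation blocks, all disjoint and of size $q$.

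2. For each training block $I$, fix disjoint subsets $I_1,\dots,I_{q/2}$ with $|I_j|=\lceil q/2^{j+1}\rceil$. These sizes sum to at most $q$. Define the update of stage $h$ by
$$U_{h,I}=\begin{cases}P_{I_1,63/\mu}\circ\cdots\circ P_{I_{q/2},63/\mu},&1\le h\le k,\\ P_{I,\;8/(\mu(h-k+7))},&k<h\le2k,\\ P_{I,\bar\gamma},&2k<h\le3k.\end{cases}$$

3. For every subsequence $I^1,\dots,I^h$ of the training blocks with $0\le h\le3k$, add $U_{h,I^h}\circ\cdots\circ U_{1,I^1}(\beta^\circ)$ to a list $\mathcal C$.

4. Let $T(c,c')$ be the median of $M_{I,\bar\gamma}(c)-M_{I,\bar\gamma}(c')$ over the validation blocks $I$. Return
$$\tilde\beta\in\arg\min_{c\in\mathcal C}\max_{c'\in\mathcal C}T(c,c').$$

*If $m_0\ge1$,* first form $4m_0$ disjoint groups of $\lfloor m/(4m_0)\rfloor$ samples. For each set $J$ of $2m_0$ groups, run steps 1–4 on those groups with $\delta16^{-m_0}$ in place of $\delta$, and call the result $\beta(J)$. Choose a set $A$ of $3m_0$ groups that minimizes the diameter of $\{\beta(J):J\subset A\}$. Return $\beta(J)$ for any $J\subset A$.

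**Theorem 2.** (Parameter Approximation) Let the problem be weakly regular with convex losses, and let $m\ge256(t+m_0)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$\|\tilde\beta-\beta^*\|\le C\Big(\frac{\zeta}{\mu}+2^{-m/64}\|\beta^\circ-\beta^*\|\Big),\qquad \zeta:=\frac{\tau+\sigma\sqrt{t+m_0}}{\sqrt m}.\tag{4}$$

The algorithm does not use $\sigma$ or $\tau$. For $m_0=0$, it solves at most $16m\delta^{-3}$ strongly convex programs. In general, its cost is exponential in $t+m_0$.

The least squares example of [1] satisfies our conditions under a second moment assumption, even with infinitely many features. Let $\|\cdot\|_F$ be the Hilbert–Schmidt norm.

**Proposition 3.** (Least Squares) Let $\varphi$ map $\mathcal X$ into the unit ball of a separable Hilbert space, and put $\Gamma=\mathbb E[\varphi(x)\otimes\varphi(x)]$. Suppose that $\mathbb E[\|z\|^2\mid x]\le v^2$. For $\lambda\ge0$, consider

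$$R(w,B)=\tfrac12\|B\varphi(x)-z\|^2+\tfrac\lambda2\|B\|_F^2,\qquad\|B\|_F\le r.$$

If $\Gamma+\lambda I\succeq\mu I$ with $\mu>0$, then the problem is weakly regular with convex losses, with $\tau^2=(r+v)^2\operatorname{tr}\Gamma$ and $\sigma^2=(r+v)^2\|\Gamma\|$. □

### B. Bounding the Approximation Error

The conditions on the hypothesis class are those of [1], [4].

**Definition 2.** (Misspecification and Sensitivity) The class is *$\eta_i$-misspecified* if $W_1(D_{\beta_i^*}(x),D_i(x))\le\eta_i$ for all $x\in\mathcal X$. It is *$\varepsilon_i$-sensitive* if $W_1(D_{\beta}(x),D_{\beta'}(x))\le\varepsilon_i\|\beta-\beta'\|$ for all $x\in\mathcal X$ and $\beta,\beta'\in\mathcal B_i$. □

We can now state the main result.

**Theorem 4.** (Optimal Bounded Approximation) Suppose that, for player $i$:

(i) the hypothesis class is $\eta_i$-misspecified and $\varepsilon_i$-sensitive;

(ii) the map learning problem is weakly regular with convex losses;

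(iii) $z_i\mapsto f_i(x,z_i)$ is $L_{z_i}$-Lipschitz for every $x\in\mathcal X$.

If $m\ge256(\log(1/\delta)+m_0)$, then with probability at least $1-\delta$, Algorithm 1 yields

$$\sup_{x\in\mathcal X}|F_{\tilde\beta_i}(x)-F_i(x)|\le L_{z_i}\eta_i+CL_{z_i}\varepsilon_i\left(\frac{\tau_i+\sigma_i\sqrt{\log(1/\delta)+m_0}}{\mu_i\sqrt m}+2^{-m/64}\|\beta_i^\circ-\beta_i^*\|\right).\tag{5}$$

Under the hypotheses of [1], equation (2) bounds the bracket in (5) by

$$C\,\frac{\theta_i}{\mu_i}\sqrt{\frac{\ell_i+\log(1/\delta)}{m}}+2^{-m/64}\operatorname{diam}\mathcal B_i.$$

Thus the factor $\sqrt{\log m}$ and the smoothness constant disappear from (1), and the sample size need not exceed $\ell_i$. The gain is larger when the effective dimension $\tau_i^2/\sigma_i^2$ is small compared with $\ell_i$. The guess $\beta_i^\circ$ may also be computed by ERM on separate data, in which case the last term is $2^{-m/64}$ times the ERM error.

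The next result adapts the classical lower bounds for mean estimation to costs. It applies to every estimator, whether or not it is of plug-in form.

**Theorem 5.** (Lower Bound) Fix $\mu,\varepsilon,L_z>0$, $\eta\ge0$, $\tau\ge\sigma>0$, $\delta<1/16$ and $0\le m_0\le m$. There are a one-player game, a hypothesis class with $\operatorname{diam}\mathcal B\le2\zeta/\mu$, and a loss with the following property. For every sampling distribution and every estimator $\hat F$, some distributional map satisfying (i)–(iii) of Theorem 4 and some adversary give

$$\mathbb P\Big(\sup_x|\hat F(x)-F(x)|\ge C^{-1}L_z(\eta+\varepsilon\zeta/\mu)\Big)>\delta.$$

On these instances, the initialization term in (5) is dominated by the statistical term. The upper and lower bounds therefore agree up to an absolute constant.

A standard error bound for variational inequalities [25] carries Theorem 4 over to equilibria. Let $E_i$ be the right-hand side of (5).

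**Corollary 6.** (Equilibrium Approximation) Let Theorem 4 apply to every player. With probability at least $1-n\delta$, every equilibrium $\tilde x$ of the learned game satisfies

$$F_i(\tilde x)-\inf_{x_i\in\mathcal X_i}F_i(x_i,\tilde x_{-i})\le2E_i,\qquad i\in[n].$$

Suppose also that the learned gradient map is $\alpha$-strongly monotone and $L_G$-Lipschitz, and that $F_{\tilde\beta_i}$ is $\Lambda_i$-Lipschitz. Then, on the same event, every true equilibrium $x^*$ satisfies

$$\|\tilde x-x^*\|\le\frac4\alpha\Big(L_G\sum_{j=1}^nE_j\Big)^{1/2},\qquad|F_i(\tilde x)-F_i(x^*)|\le2E_i+\Lambda_i\|\tilde x-x^*\|.$$

The conditions on the gradient map are those used in the optimization phase of [1]. Under them, the term proportional to $\operatorname{diam}\mathcal X$ in [1, Corollary 6] is replaced by one that vanishes with the $E_j$.

## IV. Learning Smooth Problems in Polynomial Time

We now take $\mathcal B\subset\mathbb R^\ell$ and $m_0=0$, and again drop the player index.

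**Assumption 1.** The problem is weakly regular, and the gradient of the expected risk is $L$-Lipschitz on $\mathcal B$. The player knows $\mu,L,\sigma,\tau$ and a bound $r\ge\|\beta^\circ-\beta^*\|$. The losses need not be convex.

### A. Validated Gradient-based Method

Under this assumption, a good pattern of skipped blocks can be found in a single pass. We run stochastic gradient descent on a block, estimate the noise it incurred from a validation sample, and undo the block if that noise fails a test. The validation sample affects the iterates only through these decisions, so it can be reused for every block.

**Algorithm 2: One Validated Epoch**

*Input:* $c\in\mathcal B$, $\rho>0$, and integers $k,q\ge1$. With $N=kq$, the epoch uses $2k$ training blocks of size $q$ and $N$ validation samples.

Set $\mathcal K=\{u\in\mathcal B:\|u-c\|\le\rho\}$, $\gamma=16/(\mu N)$ and $s=\mu\rho/128$. Start from $y=c$ and $S=0$. Process the training blocks in order until $k$ have been accepted.

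1. For the current block $w_1,\dots,w_q$, put $y_1=y$ and compute
$$g_j=\nabla R(w_j,y_j),\qquad y_{j+1}=\operatorname{proj}_{\mathcal K}(y_j-\gamma g_j).$$

2. Apply (F2) with $u=4k$ to the vectors $q^{-1/2}(\nabla R(w,y_1),\dots,\nabla R(w,y_q))$, where $w$ ranges over the validation sample. Write the result as $q^{-1/2}(\hat g_1,\dots,\hat g_q)$, and put $\hat\xi_j=g_j-\hat g_j$.

3. For a sequence $v=(v_1,\dots,v_q)$ with average $\bar v$, let $|v|_q=(q^{-1}\sum_j\|v_j\|^2)^{1/2}$. With the convention $0/0=0$, define
$$Q(v)=\max\left\{\frac{|\sum_j\langle v_j,y_j-c\rangle|}{q\rho},\ \frac{|\langle\bar v,S\rangle|}{\|S\|},\ \frac{\|\bar v\|}{\sqrt k},\ \frac{|v|_q}{\sqrt N}\right\}.$$
If $Q(\hat\xi)\le2s$, accept the block and set $y\leftarrow y_{q+1}$ and $S\leftarrow S+q^{-1}\sum_j\hat\xi_j$. Otherwise leave $y$ and $S$ unchanged.

Return the average $c^+$ of the points $y_1,\dots,y_q$ over all accepted blocks. If fewer than $k$ blocks were accepted, return $c^+=c$.

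**Lemma 7.** (One-epoch Improvement) There is an absolute constant $C_1$ such that the following holds under Assumption 1. If $\|c-\beta^*\|\le\rho$ and

$$N\ge C_1\Big(\frac L\mu+k+\frac{\tau^2+\sigma^2k}{\mu^2\rho^2}\Big),\tag{6}$$

then $\|c^+-\beta^*\|\le\rho/2$ with probability at least $1-e^{-k}$. □

**Theorem 8.** (Polynomial-time Approximation) Let Assumption 1 hold, and put $H=\lceil\log_2(2+\mu r\sqrt m/\tau)\rceil$. If $m\ge CH(L/\mu+t+H)$, then $H$ epochs of Algorithm 2 produce $\tilde\beta\in\mathcal B$ such that, with probability at least $1-\delta$,

$$\|\tilde\beta-\beta^*\|\le C\,\frac{\tau+\sigma\sqrt{\log(1/\delta)}}{\mu\sqrt m}.$$

Under (i) and (iii) of Theorem 4, the bound (5) then holds with $m_0=0$ and without the initialization term. Counting gradient evaluations and projections as single operations, the running time is polynomial in $m$ and $\ell$. □

## V. Application to Electric Vehicle Charging

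In the market of [1], provider $i$ sets a price $x_i\in[p_w,p_r]$, faces demand $z_i$ and has renewable supply $u_i$. With $\phi(y)=\log(1+e^y)$, its cost is

$$f_i(x,z_i)=-z_ix_i+\tfrac{\lambda_i}2x_i^2-p_w\phi(u_i-z_i)+p_r\phi(z_i-u_i).$$

The derivative in $z_i$ is $-x_i$ plus a convex combination of $p_w$ and $p_r$, so we may take $L_{z_i}=p_r-p_w$.

Model the demand as a fixed base variable plus $B\varphi(x)$. This class is 1-sensitive. In the setting of Proposition 3, with initial guess zero, Theorem 4 bounds the uniform cost error by

$$(p_r-p_w)\left[\eta_i+C\,\frac{(r+v)\big(1+\sqrt{\|\Gamma\|(t+m_0)}\big)}{\mu\sqrt m}+Cr2^{-m/64}\right].$$

Demand needs only a bounded second moment, and the number of features does not appear. Any bias caused by the ridge penalty is part of $\eta_i$.

## VI. CONCLUSIONS

For a strongly convex fitting risk, two moments of the gradients suffice to learn the costs of a decision-dependent game at the minimax rate. Convex losses give this rate without smoothness and with corrupted data. A smooth expected risk gives it in polynomial time for uncorrupted data. As in [1], the noise condition is uniform over the parameter set. Unlike ERM, our estimators take $\mu$ and $\delta$ as inputs. We leave open whether polynomial time is possible in the full generality of Theorem 4, and whether its initialization term can be removed.

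## APPENDIX

### A. Proof of Lemma 1

Let $p=P_\gamma(c)$, $\hat p=P_{I,\gamma}(c)$ and $\xi=\nabla\hat R_I(p)-\nabla R(p)$. The point $p$ is deterministic, so $\mathbb E\|\xi\|^2\le\tau^2/q$. Its optimality condition is

$$\langle\nabla R(p)+(p-c)/\gamma,\,u-p\rangle\ge0,\qquad u\in\mathcal B.\tag{7}$$

The function $\Phi(u)=\hat R_I(u)+\|u-c\|^2/(2\gamma)$ is $1/\gamma$-strongly convex on $\mathcal B$. By (7) and the optimality of $\hat p$, every $u\in\mathcal B$ satisfies

$$\Phi(u)\ge\Phi(p)+\langle\xi,u-p\rangle+\frac{\|u-p\|^2}{2\gamma},\tag{8}$$

$$\Phi(u)\ge\Phi(\hat p)+\frac{\|u-\hat p\|^2}{2\gamma}.\tag{9}$$

*(i)* Adding (8) at $u=\hat p$ to (9) at $u=p$ gives $\|\hat p-p\|\le\gamma\|\xi\|$. Next, (7) at $u=\beta^*$ and strong convexity give

$$\langle c-p,p-\beta^*\rangle\ge\gamma\langle\nabla R(p),p-\beta^*\rangle\ge\gamma\mu\|p-\beta^*\|^2.$$

Hence $(1+\gamma\mu)\|p-\beta^*\|\le\|c-\beta^*\|$, and the triangle inequality proves (i).

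*(ii)* This is (9) at $u=\beta^*$.

*(iii)* For every $\gamma>0$, strong convexity gives

$$e_\gamma(c)\ge\frac\mu2\|p-\beta^*\|^2+\frac{\|p-c\|^2}{2\gamma}.\tag{10}$$

When $\gamma\mu\le1$, the right-hand side is at least $\mu\|c-\beta^*\|^2/4$.

*(iv)* Put $\Delta=\hat R_I(p)-\hat R_I(\beta^*)-R(p)+R(\beta^*)$, so that $\Phi(p)-\hat R_I(\beta^*)=e_\gamma(c)+\Delta$. By (8), we have $\Phi(p)-\gamma\|\xi\|^2/2\le\Phi(\hat p)\le\Phi(p)$. Therefore

$$|e_{I,\gamma}(c)-e_\gamma(c)|\le|\Delta|+\gamma\|\xi\|^2/2.$$

Write $R(w,p)-R(w,\beta^*)$ as the integral of its derivative along the segment. Minkowski's inequality and Definition 1(c) bound its standard deviation by $\sigma\|p-\beta^*\|$. Thus $\mathbb E\Delta^2\le\sigma^2\|p-\beta^*\|^2/q$.

By Markov's inequality, outside an event of probability at most $2\cdot64^{-2}=2^{-11}$, we have both $\|\xi\|^2\le\mu^2b$ and

$$|\Delta|\le\mu\sqrt a\,\|p-\beta^*\|\le\frac\mu4\|p-\beta^*\|^2+\mu a\le\frac12e_\gamma(c)+\mu a.$$

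The last step uses (10). This proves (3). □

### B. Proof of Theorem 2

Steps 1–4 treat $m_0=0$ and use only $m\ge16k$. In this case $q\ge2$ and $kq\ge m/16$. Let $a,b$ be as in Lemma 1 for the block size $q$, and let $r=\|\beta^\circ-\beta^*\|$.

*Step 1: good updates.* Fix $c\in\mathcal B$ and a stage $h\le k$. Apply Lemma 1(i) conditionally to each of the $q/2$ proximal steps in $U_{h,I}$. Minkowski's inequality gives

$$\big(\mathbb E\|U_{h,I}(c)-\beta^*\|^2\big)^{1/2}\le64^{-q/2}\|c-\beta^*\|+\frac{63\tau}{\mu\sqrt q}\sum_{j\ge1}\frac{2^{(j+1)/2}}{64^{j-1}}\le8^{-q}\|c-\beta^*\|+3\sqrt b.$$

Apply Markov's inequality at 16 times this value, and note that $16\le4^q$. With probability at least $1-2^{-8}$,

$$\|U_{h,I}(c)-\beta^*\|\le2^{-q}\|c-\beta^*\|+48\sqrt b.\tag{11}$$

At a stage $h\le k$, call $I$ *good at $c$* if (11) holds. At a stage $h>k$, call $I$ good at $c$ if (3) holds for the step size $\gamma$ of that stage. In the latter case, Lemma 1(ii) gives

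$$\|U_{h,I}(c)-\beta^*\|^2\le\|c-\beta^*\|^2-\gamma e_\gamma(c)+2\gamma\mu a+(\gamma\mu)^2b.\tag{12}$$

*Step 2: a good subsequence exists.* Consider the following procedure, which is used only in the analysis. Start at $\beta^\circ$ in stage 1 and read the training blocks in order. If a block is good at the current point, apply its update and advance the stage. Otherwise skip it. Stop after $3k$ updates.

The current point and stage depend only on earlier blocks. Each block is therefore skipped with conditional probability at most $2^{-8}$. By (F1), all $3k$ updates are completed except with probability at most $2^{4k}2^{-8k}=2^{-4k}$. Every point visited by this procedure belongs to $\mathcal C$.

*Step 3: the subsequence visits an accurate point.* Suppose that all updates are completed. Let $d_j$ be the distance to $\beta^*$ after $k+j$ updates. Iterating (11) gives $d_0\le2^{-kq}r+64\sqrt b$.

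For $1\le j\le k$, the step size satisfies $\gamma\mu=8/(j+7)\le1$. By (12) and Lemma 1(iii),

$$d_j^2\le\Big(1-\frac2{j+7}\Big)d_{j-1}^2+\frac{16a}{j+7}+\frac{64b}{(j+7)^2}.$$

Put $V=8d_0^2+64b$. We claim that $d_j^2\le8a+V/(j+8)$ for $0\le j\le k$. This holds for $j=0$. If it holds for $j-1$, then with $u=j+7$,

$$d_j^2\le8a+\frac{V(u-2)+64b}{u^2}\le8a+\frac{V(u-1)}{u^2}\le8a+\frac V{u+1},$$

which proves the claim.

Now sum (12) over the last $k$ updates, where $\bar\gamma\mu=1/k$. One of their starting points, say $c^\dagger\in\mathcal C$, satisfies

$$e_{\bar\gamma}(c^\dagger)\le\mu(d_k^2+2a+b/k)\le C\mu\big(a+b/k+4^{-kq}r^2\big).\tag{13}$$

*Step 4: selection.* Condition on the training blocks, so that $\mathcal C$ is a fixed list of at most $2^{4k}$ points. Write $e=e_{\bar\gamma}$ and $\nu=\mu(a+b/(2k))$. By (F1) and a union bound, except with probability at most $2^{4k}2^{4k}2^{-11k}=2^{-3k}$, every $c\in\mathcal C$ violates (3) at step size $\bar\gamma$ on fewer than $k$ validation blocks.

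For any two candidates, more than half of the $4k$ validation blocks then satisfy (3) at both. Also,

$$M_{I,\bar\gamma}(c)-M_{I,\bar\gamma}(c')=e_{I,\bar\gamma}(c)-e_{I,\bar\gamma}(c').$$

It follows that

$$\tfrac12e(c)-\tfrac32e(c')-2\nu\le T(c,c')\le\tfrac32e(c)-\tfrac12e(c')+2\nu.$$

Since $e\ge0$, the definition of $\tilde\beta$ gives

$$\tfrac12e(\tilde\beta)-\tfrac32e(c^\dagger)-2\nu\le T(\tilde\beta,c^\dagger)\le\max_{c'\in\mathcal C}T(c^\dagger,c')\le\tfrac32e(c^\dagger)+2\nu.$$

Thus $e(\tilde\beta)\le6e(c^\dagger)+8\nu$. Combining this with (13) and Lemma 1(iii),

$$\|\tilde\beta-\beta^*\|\le C\Big(\frac{\tau+\sigma\sqrt k}{\mu\sqrt m}+2^{-m/16}r\Big).\tag{14}$$

The total failure probability is at most $2^{-4k}+2^{-3k}\le e^{-k}\le\delta$. Since $k\le2t$, this proves the theorem for $m_0=0$.

*Step 5: corruption.* Let $m_0\ge1$. Each set $J$ contains between $m/4$ and $m/2$ samples, and $m/4\ge16\lceil t+m_0\log16\rceil$. There are at most $16^{m_0}$ such sets. Apply (14) to each of them using the *original* data, and take a union bound. With probability at least $1-\delta$, all of these estimates lie within $E=C(\zeta/\mu+2^{-m/64}r)$ of $\beta^*$.

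This event does not involve the adversary. Whatever the adversary does, some set $A^\circ$ of $3m_0$ groups is untouched. Its estimates have diameter at most $2E$, so the same holds for the selected set $A$. The intersection $A\cap A^\circ$ contains at least $2m_0$ groups, and hence an untouched set $J^\circ$. The output is within $2E$ of $\beta(J^\circ)$, and therefore within $3E$ of $\beta^*$. □

### C. Proof of Proposition 3

The losses are convex quadratics, and the expected risk has Hessian $U\mapsto U(\Gamma+\lambda I)$. The random part of the gradient is $Y=(B\varphi(x)-z)\otimes\varphi(x)$. We have $\mathbb E[\|B\varphi(x)-z\|^2\mid x]\le(r+v)^2$, so $\mathbb E\|Y\|_F^2\le(r+v)^2\operatorname{tr}\Gamma$. For $\|U\|_F=1$,

$$\mathbb E\langle U,Y\rangle^2\le(r+v)^2\,\mathbb E\|U\varphi(x)\|^2\le(r+v)^2\|\Gamma\|.$$

Centering can only decrease these second moments. □

### D. Proof of Theorem 4

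By the definition of $W_1$ and the triangle inequality, every $x\in\mathcal X$ satisfies

$$|F_{\tilde\beta_i}(x)-F_i(x)|\le L_{z_i}W_1(D_{\tilde\beta_i}(x),D_i(x))\le L_{z_i}\big(\varepsilon_i\|\tilde\beta_i-\beta_i^*\|+\eta_i\big).$$

Now apply Theorem 2. □

### E. Proof of Theorem 5

Let $\mathcal X$ be the unit ball of $\mathbb R^\ell$. Put $f(x,z)=L_z\langle x,z\rangle$, $R(w,\beta)=\frac\mu2\|\beta-z/\varepsilon\|^2$ and $v=\sigma/\mu$. In each construction below, $D_\beta(x)$ is the law of $\varepsilon Y_\beta$, where $\mathbb EY_\beta=\beta$, $\operatorname{Cov}(Y_\beta)\preceq v^2I$ and $\ell\le\tau^2/\sigma^2$. The problem is therefore weakly regular with convex losses. The natural coupling has $\mathbb E\|Y_\beta-Y_{\beta'}\|=\|\beta-\beta'\|$, which gives sensitivity.

Moreover, $\sup_x|F_\beta(x)-F_{\beta'}(x)|=L_z\varepsilon\|\beta-\beta'\|$. An estimate with error below $L_z\varepsilon\Delta/2$ thus identifies the parameter within any $\Delta$-separated family. We treat the four terms of the bound separately. Choosing the construction for the largest term proves the theorem.

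*Trace.* Take $\ell=\lfloor\tau^2/\sigma^2\rfloor$ and $Y_\beta\sim\mathcal N(\beta,v^2I)$. Let $\mathcal B$ be the centered ball of radius $\rho=v\sqrt{\ell/m}\ge\tau/(\mu\sqrt{2m})$. By volume comparison, it contains a $\rho/16$-separated set of $K\ge16^\ell$ points. Their likelihood ratios $Z_j$ with respect to $\beta=0$ satisfy $\mathbb E_0Z_j^2\le e^\ell$. The average probability of correct identification is at most

$$K^{-1}\mathbb E_0\max_jZ_j\le K^{-1}\Big(\sum_j\mathbb E_0Z_j^2\Big)^{1/2}\le(e/16)^{\ell/2}<\tfrac12.$$

*Confidence.* Use the Gaussian family with $\ell=1$ and $\mathcal B=[0,v\sqrt{t/m}]$. The sample laws at the two endpoints have Kullback–Leibler divergence $t/2$. Every test between two laws has an error probability of at least $\frac14e^{-\mathrm{KL}}$ [26, Theorem 2.2]. Here this equals $\sqrt\delta/4$, which exceeds $\delta$.

*Corruption.* For $m_0\ge1$, let $\ell=1$, $\pi=m_0/(4m)$ and $\mathcal B=[0,v\sqrt{\pi/2}]$. Take $Y_\beta=Z+\beta J/\pi$, where $Z\sim\mathcal N(0,v^2/2)$ and $J\sim\mathrm{Bernoulli}(\pi)$ are independent. Its variance is at most $v^2/2+\beta^2/\pi\le v^2$.

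By Markov's inequality, the coupled samples at the two endpoints differ in at most $m_0$ positions with probability at least $3/4$. On that event, a randomized adversary can replace one by the other. The two error probabilities of any test then sum to at least $3/4$.

*Misspecification.* Use the class from the confidence construction. Choose $x_0\in[1/2,1]$ with $D_x(\{x_0\})=0$. Consider two maps that equal $D_0$ away from $x_0$ and are shifted by $+\eta$ and $-\eta$ at $x_0$. Both have $\beta^*=0$ and are $\eta$-misspecified. They produce the same sample law, while their costs at $x_0$ differ by at least $L_z\eta$. For one of them, the error is at least $L_z\eta/2$ with probability at least $1/2$. □

### F. Proof of Corollary 6

Work on the event that (5) holds for all players. The gain from a unilateral deviation differs by at most $2E_i$ between the two games. This proves the first claim. It also shows that player $i$ gains at most $2E_i$ by deviating from $x^*$ in the learned game.

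Let $G$ be the learned gradient map, and put $y=\operatorname{proj}_{\mathcal X}(x^*-G(x^*)/L_G)$. By smoothness, deviating to $y_i$ lowers the learned cost of player $i$ by at least $L_G\|y_i-x_i^*\|^2/2$. Hence $\|y-x^*\|^2\le4\sum_jE_j/L_G$.

Add the inequalities $\langle G(x^*)+L_G(y-x^*),\tilde x-y\rangle\ge0$ and $\langle G(\tilde x),y-\tilde x\rangle\ge0$. This gives

$$\langle G(x^*)-G(\tilde x),y-\tilde x\rangle\le L_G\langle y-x^*,\tilde x-y\rangle\le L_G\|y-x^*\|\,\|\tilde x-x^*\|.$$

Strong monotonicity and Lipschitz continuity now yield $\alpha\|x^*-\tilde x\|^2\le2L_G\|y-x^*\|\,\|x^*-\tilde x\|$, which proves the distance bound. The cost bound follows from the triangle inequality. □

### G. Proof of Lemma 7

Choose $C_1$ large enough that (6) implies

$$\gamma L\le\tfrac12,\qquad N\ge4C_0k,\qquad\frac{C_0(\tau+2\sigma\sqrt k)}{\sqrt N}\le s,\qquad\frac{2(\tau^2+\sigma^2k)}{Ns^2}\le e^{-4}.$$

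Let $\xi_j=g_j-\nabla R(y_j)$ be the true noise. Note that $Q$ is a seminorm and that $Q(v)\le|v|_q$.

*Step 1: validation is accurate.* Condition on the training data. The points $y_1,\dots,y_q$ of a trial are determined by the current block and the set of previously accepted blocks. There are therefore fewer than $4^k$ possible lists of points, and this collection of lists does not depend on the validation sample.

For each list, the stacked vector in step 2 of Algorithm 2 has covariance trace at most $\tau^2$. Along a unit vector $(u_1,\dots,u_q)$, its standard deviation is at most $\sigma q^{-1/2}\sum_j\|u_j\|\le\sigma$. By (F2) and a union bound, except with probability at most $4^ke^{-4k}$,

$$|\hat\xi-\xi|_q\le s\quad\text{in every trial.}\tag{15}$$

*Step 2: enough blocks are accepted.* Now condition on the validation data, any randomness used in (F2), and the earlier training blocks. Then $y_1$ and $S$ are fixed, and the $\xi_j$ are martingale differences. Bounding the square of the maximum in $Q$ by the sum of four squares gives

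$$\mathbb E[Q(\xi)^2\mid\text{past}]\le\frac{\sigma^2}q+\frac{\sigma^2}q+\frac{\tau^2}{qk}+\frac{\tau^2}N\le e^{-4}s^2.$$

By Markov's inequality and (F1), fewer than $k$ trials have $Q(\xi)>s$, except with probability at most $4^ke^{-4k}$. Under (15), every other trial is accepted. Thus, with probability at least $1-2\cdot4^ke^{-4k}\ge1-e^{-k}$, the bound (15) holds and $k$ blocks are accepted. Each accepted block then has $Q(\xi)\le3s$. We work on this event from now on.

*Step 3: the accepted noise is small.* An accepted block increases $\|S\|^2$ by at most $4s\|S\|+4ks^2$. The largest value $Z$ of $\|S\|$ during the epoch therefore satisfies $Z^2\le4ksZ+4k^2s^2$. Hence $Z\le5ks$.

The accepted blocks form a single projected gradient trajectory from $c$, which we index by $j=1,\dots,N$. From the bound on $Z$, (15) and $Q(\xi)\le3s$, we obtain

$$\Big\|\frac1N\sum_j\xi_j\Big\|\le6s,\qquad\Big|\frac1N\sum_j\langle\xi_j,y_j-c\rangle\Big|\le3s\rho,\qquad\frac1N\sum_j\|\xi_j\|^2\le9Ns^2.$$

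Since $\|c-\beta^*\|\le\rho$, it follows that $|N^{-1}\sum_j\langle\xi_j,y_j-\beta^*\rangle|\le9s\rho$.

*Step 4: descent.* Because $\beta^*\in\mathcal K$, the projection inequality gives

$$\|y_{j+1}-\beta^*\|^2\le\|y_j-\beta^*\|^2-\|y_{j+1}-y_j\|^2-2\gamma\langle g_j,y_{j+1}-\beta^*\rangle.$$

Smoothness, strong convexity and $R(y_{j+1})\ge R(\beta^*)$ give

$$\langle\nabla R(y_j),y_{j+1}-\beta^*\rangle\ge\frac\mu2\|y_j-\beta^*\|^2-\frac L2\|y_{j+1}-y_j\|^2.$$

Also, $-2\gamma\langle\xi_j,y_{j+1}-y_j\rangle\le2\gamma^2\|\xi_j\|^2+\frac12\|y_{j+1}-y_j\|^2$. Since $\gamma L\le1/2$, these three inequalities combine to

$$\|y_{j+1}-\beta^*\|^2\le(1-\gamma\mu)\|y_j-\beta^*\|^2-2\gamma\langle\xi_j,y_j-\beta^*\rangle+2\gamma^2\|\xi_j\|^2.$$

Sum over $j$ and divide by $\gamma\mu N=16$. By Step 3 and $s=\mu\rho/128$,

$$\|c^+-\beta^*\|^2\le\frac1N\sum_j\|y_j-\beta^*\|^2\le\frac{\rho^2}{16}+\frac{18s\rho}\mu+\frac{288s^2}{\mu^2}<\frac{\rho^2}4.\qquad\square$$

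### H. Proof of Theorem 8

Put $\rho_0=C_2(\tau+\sigma\sqrt t)/(\mu\sqrt m)$, where $C_2\ge1$ is an absolute constant chosen below. Then $2^H\rho_0\ge r$.

Starting from $\beta^\circ$, run epochs $h=H,H-1,\dots,1$ on fresh data. Epoch $h$ uses the radius $\rho_h=2^h\rho_0$, the integer $k_h=\lceil t\rceil+h$, and the least multiple $N_h$ of $k_h$ that satisfies (6). Apply Lemma 7 conditionally to each epoch. The final error is at most $\rho_0$, except with probability at most $\sum_he^{-k_h}\le\delta$.

The number of samples used is

$$3\sum_{h=1}^HN_h\le C\sum_{h=1}^H\Big(\frac L\mu+k_h+\frac{\tau^2+\sigma^2k_h}{4^h\mu^2\rho_0^2}\Big)\le CH\Big(\frac L\mu+t+H\Big)+\frac{Cm}{C_2^2},$$

where $C$ does not depend on $C_2$. This is at most $m$ once $C_2$ and the constant in the sample size condition are large enough.

The method makes $O(m^2)$ gradient evaluations, $O(m)$ projections and $O(m)$ calls to (F2), each in dimension at most $m\ell$. The cost bound follows as in Appendix D. □

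## REFERENCES

[1] K. Wood, A. Zamzam and E. Dall'Anese, "Solving decision-dependent games by learning from feedback," arXiv:2312.17471, 2023.

[2] J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt, "Performative prediction," *ICML*, 2020.

[3] A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel and L. Ratliff, "Multiplayer performative prediction: Learning in decision-dependent games," *J. Mach. Learn. Res.*, 2023.

[4] L. Lin and T. Zrnic, "Plug-in performative optimization," arXiv:2305.18728, 2023.

[5] Z. Zhang, X. Hou and L. Zhang, "Unified inference framework for single and multi-player performative prediction: Method and asymptotic optimality," arXiv:2602.03049, 2026.

[6] T. Nguyen-Cung and B. T. Nguyen, "Algorithmic stability I: Concentration in Hilbert space," arXiv:2611.39677, 2026.

[7] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

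[8] G. Lugosi and S. Mendelson, "Sub-Gaussian estimators of the mean of a random vector," *Ann. Statist.*, 2019.

[9] S. B. Hopkins, "Mean estimation with sub-Gaussian rates in polynomial time," *Ann. Statist.*, 2020.

[10] G. Lugosi and S. Mendelson, "Robust multivariate mean estimation: The optimality of trimmed mean," *Ann. Statist.*, 2021.

[11] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, 2016.

[12] A. Prasad, A. Suggala, S. Balakrishnan and P. Ravikumar, "Robust estimation via robust gradient estimation," *J. R. Stat. Soc. B*, 2020.

[13] A. Das, D. Nagaraj, S. Pal, A. Suggala and P. Varshney, "Near-optimal streaming heavy-tailed statistical estimation with clipped SGD," *NeurIPS*, 2024.

[14] Z. Liu, "Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: A refined analysis," preprint, 2025.

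[15] D. Bartl and S. Mendelson, "On Monte-Carlo methods in convex stochastic optimization," *Ann. Appl. Probab.*, 2022.

[16] C. Gao, A. Lowy, X. Zhou and S. J. Wright, "Optimal rates for robust stochastic convex optimization," *FORC*, 2025.

[17] H. Asi and J. Duchi, "Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity," *SIAM J. Optim.*, 2019.

[18] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[19] G. Lecué and M. Lerasle, "Robust machine learning by median-of-means: Theory and practice," *Ann. Statist.*, 2020.

[20] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II," *SIAM J. Optim.*, 2013.

[21] S. Ben-David, D. Pál and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[22] J. Steinhardt, M. Charikar and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," *ITCS*, 2018.

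[23] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

[24] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[25] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[26] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
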